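\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[a4paper,margin=3cm]{geometry}

\def\Prob{\mathrm{P}}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\cS{\mathcal{S}}
\def\cE{\mathcal{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Tilted facets and phantom communities: limit theory for the minimum volume polytope of a spectral embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixed membership stochastic blockmodel can be estimated by enclosing its adjacency spectral embedding in a polytope of minimum volume. The estimate is known to be consistent, and its error has been treated as an inflation, to be undone by shrinking. Here we find its limit distribution for every value of the Dirichlet parameter $\alpha$. A facet with $\alpha_j>2$ falls inside the truth, by order $n^{-1/\alpha_j}$. A facet with $\alpha_j<2$ rests on an explicit ellipsoidal bulge of height $n^{-1/2}\log^{1/2}(n)$, and tilts at random on the scale $n^{-1/2}$. With three communities the tilt is asymptotically Gaussian, although it is determined by two extreme nodes. Shrinking cannot in general remove the bias. When all $\alpha_j<2$ we give a correction that does, with no tuning parameter, pure nodes or parametric membership distribution. In the same regime, fitting too many vertices produces phantom communities, whose positions solve a deterministic variational problem. We solve it explicitly for three communities.
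\end{abstract}

\section{Introduction}
Spectral embedding turns a graph into a point cloud, and a model for the graph into a shape for the cloud. Under the mixed membership stochastic blockmodel \citep{airoldi} with a block matrix $B$ of full rank, the shape is a simplex with one vertex per community. \citet{rpt} proposed to estimate it by the minimum volume enclosing convex polytope (MVECP), a criterion familiar in remote sensing \citep{craig}, and proved consistency. They also saw that the fitted polytope tends to be too large. They argued heuristically that the excess has order $n^{-1/2}\log^{1/2}(n)$, and suggested shrinking at that rate.

Shrinking presumes that the fitted polytope has the right shape and the wrong size. This paper asks \emph{what shape it actually has}. The variance of an edge is a concave function of its probability, so the noise in the embedding makes each flat side of the simplex \emph{bulge}. The fitted polytope is therefore circumscribed about a curved body, and this has two consequences.

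The first is our main result, a limit distribution for the MVECP (Theorem~\ref{thm:main}). A fitted facet balances on the bulge above the centroid of the true facet, which gives it both a deterministic slope and a random tilt. This holds when the corresponding Dirichlet parameter is below two, and other limits appear at and above two. We obtain the exact order of the error in every case, show that shrinking can fail to improve it, and construct a corrected estimate of $B$ with a centred $n^{1/2}$ limit. The second consequence concerns a polytope with too many vertices. A spare vertex is best spent following a bulge, so it settles at a mixture of true communities that is selected by the variance of the noise (Theorems~\ref{thm:phantom} and~\ref{thm:three}).

Existing theory for the minimum volume criterion consists of identifiability without noise \citep{lin}, consistency \citep{rpt,grdpg}, deterministic perturbation bounds \citep{barbarino}, and risk bounds for noiseless or penalised versions under uniform sampling \citep{najafi,li}. To our knowledge, no exact bias or limit distribution has been found under noise, nor any description of the spare vertices. Other spectral estimates have known rates \citep{mao,noskov} and normal limits \citep{xie} when each community has pure nodes. The moment method of \citet{anandkumar} relies instead on the Dirichlet form. We need neither assumption.

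Several of our tools are borrowed. The expansion of the embedding is of the kind developed by \citet{athreya} and \citet{cape}. A theorem of \citet{klee} reduces each facet to a linear programme. Passing from such a programme to a Poisson limit follows \citet{knight}; see \citet{henze} for a related analysis of enclosing balls. One of our Poisson limits is the process that governs Gaussian polytopes \citep{calka}, and volume-weighted Gaussian simplices are known to describe the cells of its tessellation \citep{gusakova}. Subtracting a multiple of $\log^{1/2}(n)$ from a noisy maximum is studied in one dimension by \citet{goldenshluger}.

\section{The outline of the embedding}\label{sec:outline}
We write $\cS\subset\R^k$ for the standard simplex, $e_1,\ldots,e_k$ for its vertices, and $\eps=n^{-1/2}\log^{1/2}(n)$. An event holds \emph{with high probability} if its probability tends to one. Positive constants $c,C,\eta$ do not depend on $n$ and may change between appearances.

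\begin{definition}[Mixed membership stochastic blockmodel]\label{def:model}
Fix $k\ge3$, a positive definite $B\in[0,1]^{k\times k}$, and $\alpha\in(0,\infty)^k$. Let $\pi,\pi_1,\ldots,\pi_n$ be i.i.d.\ on $\cS$ with density
\[g(x)\prod_{a=1}^k x_a^{\alpha_a-1},\]
where $g$ is continuous and positive on $\cS$. Given these, $A$ is symmetric and hollow, with independent entries $A_{il}\sim\text{Bernoulli}(\pi_i^TB\pi_l)$ for $i<l$.
\end{definition}

Constant $g$ gives the Dirichlet distribution. Volumes and densities on a simplex refer to Lebesgue measure in all but one of its coordinates.

\begin{definition}[Minimum volume estimate; \citealp{rpt}]\label{def:estimate}
Let the columns of $\hat X\in\R^{n\times k}$ be orthogonal eigenvectors of $A$ for its $k$ eigenvalues of largest magnitude, with squared norms equal to those magnitudes. Project the rows of $\hat X$ onto their principal affine hyperplane. For $m\ge k$, the MVECP-$m$ is a polytope of least volume, among those with at most $m$ vertices, that contains the projected points. Its vertices, repeated if necessary, are the rows of $\hat V\in\R^{m\times k}$, and $\hat B=\hat V\hat V^T$.
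\end{definition}

It is convenient to work in barycentric coordinates. Write $B=VV^T$ with $V$ square, so that the latent positions are $X_i=V^T\pi_i$. Align the embedding with them by the orthogonal matrix $W$ constructed in the proof of Lemma~\ref{lem:gauss}. A point has coordinates $x$, where $\one^Tx=1$, if its orthogonal projection onto the affine hull of the rows of $V$ is $V^Tx$. The true polytope is now $\cS$. We denote the projected data by $Y_1,\ldots,Y_n$, the MVECP-$m$ by $\hat\cS_m$, and its vertices by $\hat v_1,\ldots,\hat v_m$. Affine bijections preserve ratios of volumes, so $\hat\cS_m$ is a minimum volume polytope around the $Y_i$.

The covariance of the noise at $x\in\cS$ will be $\Psi(x)/n$, where
\begin{equation}\label{eq:psi}
\Psi(x)=K\,\E\{x^TB\pi(1-x^TB\pi)\pi\pi^T\}K^T,\qquad
K=\Big(B^{-1}-\frac{B^{-1}\one\one^TB^{-1}}{\one^TB^{-1}\one}\Big)\{\E(\pi\pi^T)\}^{-1}.
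\end{equation}
Positive definiteness excludes $Bx=0$ and $Bx=\one$, so $0<x^TB\pi<1$ almost surely. The left kernel of $K$ is spanned by $\one$. Hence the principal submatrix $\Psi_J(x)$ is positive definite for every nonempty proper subset $J$ of $\{1,\ldots,k\}$. From now on $J$ always denotes such a subset.

Put $\tau_j(x)=\Psi_{jj}(x)^{1/2}$. The quadratic $\tau_j^2$ has Hessian $-2B\,\E\{(K\pi)_j^2\pi\pi^T\}B$, which is negative definite. Therefore \emph{the Hessian of $\tau_j$ is negative definite on $\cS$}. This is the curvature mentioned in the introduction.

A central limit theorem for finitely many nodes says nothing about extremes, so we use a coupling. All proofs are in the appendix.

\begin{lemma}[Gaussian coupling near the boundary]\label{lem:gauss}
On an enlarged probability space there are i.i.d.\ standard Gaussian vectors $G_i\in\R^k$, independent of the memberships, such that with high probability $\max_i\|Y_i-\pi_i\|\le C\eps$ and
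\[\|Y_i-\pi_i-n^{-1/2}\Psi(\pi_i)^{1/2}G_i\|\le n^{-1/2-\eta}\quad\text{whenever }\min_a\pi_{ia}\le n^{-1/4}.\]
Moreover, $\hat B_{ab}=\hat v_a^TB\hat v_b+O(\eps^2)$ as long as the $\hat v_a$ are bounded.
\end{lemma}

Let $F_J=\{x\in\cS:x_j=0\text{ for }j\in J\}$ and $\alpha_J=\sum_{j\in J}\alpha_j$. The \emph{bulge} over the face $F_J$ is
\[\cE_J=\{(x,y)\in F_J\times\R^J:\ y^T\Psi_J(x)^{-1}y\le(2-\alpha_J)_+\}.\]
Over a facet $F_j$ with $\alpha_j<2$, its height is $(2-\alpha_j)^{1/2}\tau_j(x)$.

\begin{lemma}[Outline of the point cloud]\label{lem:outline}
For every $\delta>0$ and $J$, with high probability:
\begin{enumerate}
\item[(a)] if $\alpha_J<2$, each point of $\cE_J$ is within $\delta$ of $(Y_i,-Y_{iJ}/\eps)$ for some $i$;
\item[(b)] for each $i$ with $Y_{ij}\le0$ for all $j\in J$, there is $(x,y)\in\cE_J$ with $\|Y_i-x\|\le\delta$ and $-Y_{ij}/\eps\le y_j+\delta$ for all $j\in J$.
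\end{enumerate}
\end{lemma}

\section{The limit distribution of the fitted simplex}\label{sec:limit}
Take $m=k$, and label the vertices so that $\hat v_a$ is the one near $e_a$. The error is described by
\[H_{aj}=-\hat v_{aj},\qquad a\ne j,\]
the amount by which fitted vertex $a$ lies beyond true facet $j$. Let $L(H)$ be the matrix with off-diagonal entries $-H_{aj}$ and zero row sums. The $\hat v_a$ are the rows of $I+L(H)$, so
\begin{equation}\label{eq:B}
\hat B-B=L(H)B+BL(H)^T+O_{\Prob}(\|H\|^2+\eps^2).
\end{equation}

Let $\bar e_j$ be the centroid of $F_j$, and identify the directions along $F_j$ with $\R^q$, $q=k-2$, by an orthonormal basis. Differentiating along $F_j$, define the tangent plane and curvature
\[t_j(x)=\tau_j(\bar e_j)+\nabla\tau_j(\bar e_j)^T(x-\bar e_j),\qquad R_j=-\tau_j(\bar e_j)\nabla^2\tau_j(\bar e_j).\]

\begin{definition}[Tilt distribution]\label{def:tilt}
Let $\mathcal G$ be the convex hull of $q+1$ independent standard Gaussian points in $\R^q$. The tilt distribution has density
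\[\beta\mapsto\frac{q!}{q+1}\,\E\big[\vol(\mathcal G)\,1\{\beta\in\mathcal G\}\big],\qquad\beta\in\R^q.\]
\end{definition}

This is the law of a uniform point in a Gaussian simplex weighted by its squared volume, and it is rotation invariant. For $k=3$ it is \emph{standard normal}. Indeed, with $\phi$ and $\Phi$ the normal density and distribution function, the density is
\[\iint_{u<\beta<v}(v-u)\phi(u)\phi(v)\,du\,dv=\Phi(\beta)\phi(\beta)+\{1-\Phi(\beta)\}\phi(\beta)=\phi(\beta).\]

\begin{theorem}[Limit distribution of the MVECP-$k$]\label{thm:main}
The following limits hold in distribution, jointly over all $a\ne j$. Limits belonging to different facets $j$ are independent.
\begin{enumerate}
\item[(i)] If $\alpha_j<2$, then
\[n^{1/2}H_{aj}-\{(2-\alpha_j)\log n\}^{1/2}\,t_j(e_a)\ \rightarrow\ T_j^TR_j^{1/2}(e_a-\bar e_j),\]
where $T_j$ has the tilt distribution.
\item[(ii)] If $\alpha_j\ge2$, then $n^{1/\alpha_j}H_{aj}\rightarrow\ell_j(e_a)$. Here $\ell_j$ is the almost surely unique affine function that is lowest at $\bar e_j$ among those lying above a Poisson process on $F_j\times\R$. The mean number of points of this process in $d\omega\times(z,\infty)$ is
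\[\alpha_j^{-1}g(\omega)\prod_{a\ne j}\omega_a^{\alpha_a-1}\,d\omega\times
\begin{cases}\E\{\tau_j(\omega)Z-z\}_+^2,&\alpha_j=2,\\ (-z)_+^{\alpha_j},&\alpha_j>2,\end{cases}\]
where $Z$ is standard normal.
\end{enumerate}
\end{theorem}

The scale in (i) may be unexpected, since a maximum of the noise fluctuates by only $(n\log n)^{-1/2}$. However, the $k-1$ nodes that support the facet lie within order $\log^{-1/2}(n)$ of its centroid. On so narrow a base, their differences in height produce a slope of order $n^{-1/2}$.

\begin{corollary}[Exact order of the error]\label{cor:rate}
Let $\alpha_{\max}=\max_j\alpha_j$ and
\[r_n=\begin{cases}n^{-1/\alpha_{\max}}&\text{if }\alpha_{\max}>2,\\ n^{-1/2}&\text{if }\alpha=(2,\ldots,2),\\ n^{-1/2}\log^{1/2}(n)&\text{otherwise.}\end{cases}\]
Then $\|\hat B-B\|_{\mathrm F}/r_n$, minimised over labellings, is bounded away from zero and infinity in probability. With high probability, $\vol(\hat\cS_k)<\vol(\cS)$ in the first case and $\vol(\hat\cS_k)>\vol(\cS)$ in the third.
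\end{corollary}

The heuristic rate of \citet{rpt} is thus correct precisely in the third case.

\section{Correcting the polytope}\label{sec:correct}
In this section all $\alpha_j<2$. Shrinking towards the centre of the cloud by a factor $1-s\eps$ subtracts $s\eps\E(\pi)_j+o_{\Prob}(\eps)$ from $H_{aj}$. By Theorem~\ref{thm:main}, the vertex errors become $o_{\Prob}(\eps)$ if and only if
\[(2-\alpha_j)^{1/2}t_j(e_a)=s\,\E(\pi)_j\quad\text{for all }a\ne j.\]
These are $k(k-1)$ equations in one unknown. They have a solution if the model is symmetric in its communities. They have none in the running example of \citet{rpt}, where memberships are uniform and
\begin{equation}\label{eq:example}
B=\begin{bmatrix}0.9&0.2&0.3\\0.2&0.9&0.5\\0.3&0.5&0.9\end{bmatrix},\qquad
K=\frac{40}{29}\begin{bmatrix}8&-3&-5\\-3&12&-9\\-5&-9&14\end{bmatrix}.
\end{equation}
To see this, write a point of $F_j$ as $(\frac12-w)e_a+(\frac12+w)e_b$ with $a<b$. Inserting the Dirichlet moments in \eqref{eq:psi} gives, to three decimals,
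\[(29/40)^2\tau_j^2=\begin{cases}1.851+0.005w-0.208w^2,&j=1,\\4.734+0.105w-1.629w^2,&j=2,\\6.218+0.131w-2.060w^2,&j=3.\end{cases}\]
The midpoints of the three sides call for $s\approx5.6$, $9.0$ and $10.3$ respectively.

A different centre would reconcile these values, but it would leave the slopes. The linear coefficients for $j=2,3$ are positive, so both sides through the first vertex swing outwards. The angle there is overestimated by $\{c+o_{\Prob}(1)\}\eps$, with $c$ small but positive. This angle is a smooth function of $\hat B$, and shrinking does not change it. Hence \emph{no centre and factor, even if chosen from the data, give an error $o_{\Prob}(\eps)$ for $B$}. Each facet has to be moved and turned separately.

\begin{definition}[Corrected estimate]\label{def:corrected}
Given the MVECP-$k$,
\begin{enumerate}
\item let $\hat\pi_i$ be the barycentric coordinates of the $i$th projected point in it, and let $n_j$ be the number of nodes with $\hat\pi_{ij}\le n^{-1/3}$;
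\item compute $\hat t_j$ as $t_j$, using $\hat B$ and the empirical distribution of the $\hat\pi_i$ in \eqref{eq:psi};
\item put $\check H_{aj}=n^{-1/2}\{\log(n_j^3/n)\}_+^{1/2}\,\hat t_j(e_a)$ and $\check B=\{I-L(\check H)\}\hat B\{I-L(\check H)\}^T$.
\end{enumerate}
\end{definition}

\begin{theorem}[Removal of the bias]\label{thm:corrected}
If all $\alpha_j<2$, then, in distribution,
\[n^{1/2}(\check B-B)\rightarrow L(H^*)B+BL(H^*)^T,\qquad H^*_{aj}=T_j^TR_j^{1/2}(e_a-\bar e_j),\]
where $T_1,\ldots,T_k$ are independent with the tilt distribution. The limit is centred, and is Gaussian when $k=3$.
\end{theorem}

The procedure does not use $\alpha$ or $g$. Its limit depends only on $B$ and the moments of $\pi$ up to order four, so it can be estimated by substitution.

\section{Overfitting the polytope}\label{sec:overfit}
Now allow $m>k$, still embedding into $\R^k$. A user would do this if they suspected more communities than the rank of $B$, a possibility that \citet{rpt} allow. Their theorem identifies the limit of $\hat B$ only when the fitted and true polytopes have equally many vertices. The obstacle is that a spare vertex can be put anywhere on $\cS$ without changing the volume. The bulges break this tie.

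\begin{definition}[Frame]\label{def:frame}
An \emph{$m$-frame} is a list of positions $z_a\in\cS$ and heights $y_a\in[0,\infty)^k$, $a=1,\ldots,m$, with the following property. For every $J$ and $(x,y)\in\cE_J$, there is a probability vector $\lambda$ such that
\begin{equation}\label{eq:cover}
\sum_a\lambda_az_a=x\quad\text{and}\quad\sum_a\lambda_ay_{aj}\ge y_j\ \text{ for all }j\in J.
\end{equation}
Its \emph{roof} over $F_j$ is the concave function $h_j(x)=\max\{\sum_a\lambda_ay_{aj}:\sum_a\lambda_az_a=x\}$, where $\lambda$ ranges over probability vectors. Its \emph{cost} is the sum over $j$ of the average of $h_j$ on $F_j$. The infimum of the cost is denoted $\kappa_m$.
\end{definition}

\begin{theorem}[Phantom communities]\label{thm:phantom}
Suppose all $\alpha_j<2$ and fix $m\ge k$. Then $\kappa_m$ is attained and, in probability,
\[\eps^{-1}\{\vol(\hat\cS_m)/\vol(\cS)-1\}\rightarrow(k-1)\kappa_m.\]
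The distance from $(\hat v_1,\ldots,\hat v_m)$ to the set of position lists of optimal frames tends to zero in probability. If $m>k$, then
\[\kappa_m<\kappa_k=\sum_j(2-\alpha_j)^{1/2}\tau_j(\bar e_j),\]
and there is $\delta>0$ such that, with high probability, some fitted vertex is further than $\delta$ from every true vertex.
\end{theorem}

For $k=3$ the optimal frames can be written down. Since $\tau_j^2$ is a positive, strictly concave quadratic, the side $F_j$ has an affine coordinate $u\in[u_0,u_1]\subset(-1,1)$ in which $(2-\alpha_j)^{1/2}\tau_j=\rho(1-u^2)^{1/2}$. For an integer $r\ge0$, let $\gamma$ be the unique root in $(0,\pi/2)$ of
\begin{equation}\label{eq:gamma}
\arcsin(u_1\cos\gamma)-\arcsin(u_0\cos\gamma)=2(r+1)\gamma,
\end{equation}
and set
\[\kappa^{(j)}(r)=\frac{\rho}{u_1-u_0}\Big\{(r+1)\tan\gamma+\tfrac12\Big[u(\sec^2\gamma-u^2)^{1/2}\Big]_{u=u_0}^{u=u_1}\Big\}.\]

\begin{theorem}[Three communities]\label{thm:three}
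Let $k=3$ and all $\alpha_j<2$. Then $\kappa_m$ is the minimum of $\sum_j\kappa^{(j)}(r_j)$ over $r_1+r_2+r_3=m-3$. The positions of any optimal frame are $e_1,e_2,e_3$ together with $r_j$ distinct interior points of each side $F_j$, for some minimising $(r_1,r_2,r_3)$. These points have coordinates
\[u=\frac{\sin\{\arcsin(u_0\cos\gamma)+2i\gamma\}}{\cos\gamma},\qquad i=1,\ldots,r_j,\]
where $\gamma$ solves \eqref{eq:gamma} with $r=r_j$. If the minimiser is unique, $\hat B$ converges in probability, up to labelling, to the deterministic $m\times m$ matrix $(z_a^TBz_b)$.
\end{theorem}

In example \eqref{eq:example}, a fourth vertex saves approximately $0.007$, $0.032$ or $0.036$ according to whether it is placed on side $1$, $2$ or $3$. The MVECP-$4$ therefore reports, in the limit, a fourth community at about $(0.50,0.50,0)$. Independent large graphs will agree on it, although it does not exist. Agreement between replicates is thus no evidence that a fitted vertex is real.

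\section{Conclusion}
Bernoulli noise gives the spectral embedding of a mixed membership stochastic blockmodel a curved outline. When all $\alpha_j<2$, that curvature determines the fluctuations of the minimum volume simplex and the positions of any spare vertices, and the tangent planes determine the bias. When $\alpha_j>2$, the scarcity of nodes near the facet matters more than the noise. Our results concern the exact minimiser, dense graphs and a fixed positive definite $B$, and we do not claim that the corrected estimate is minimax. The supporting nodes in Theorem~\ref{thm:main}(i) approach the centroid only logarithmically fast, so the approximation may be rough at moderate $n$.

\begin{thebibliography}{}\small
\bibitem[Airoldi et~al., 2008]{airoldi} Airoldi, E.~M., Blei, D.~M., Fienberg, S.~E., and Xing, E.~P. (2008). Mixed membership stochastic blockmodels. {\em J. Mach. Learn. Res.}, 9:1981--2014.
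\bibitem[Anandkumar et~al., 2014]{anandkumar} Anandkumar, A., Ge, R., Hsu, D., and Kakade, S.~M. (2014). A tensor approach to learning mixed membership community models. {\em J. Mach. Learn. Res.}, 15:2239--2312.
\bibitem[Athreya et~al., 2016]{athreya} Athreya, A., Priebe, C.~E., Tang, M., Lyzinski, V., Marchette, D.~J., and Sussman, D.~L. (2016). A limit theorem for scaled eigenvectors of random dot product graphs. {\em Sankhya A}, 78:1--18.
\bibitem[Barbarino et~al., 2025]{barbarino} Barbarino, G., Gillis, N., and Saha, S. (2025). Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. {\em arXiv:2511.04291}.
\bibitem[Calka and Yukich, 2015]{calka} Calka, P. and Yukich, J.~E. (2015). Variance asymptotics and scaling limits for Gaussian polytopes. {\em Probab. Theory Related Fields}, 163:259--301.
\bibitem[Cape et~al., 2019]{cape} Cape, J., Tang, M., and Priebe, C.~E. (2019). Signal-plus-noise matrix models: eigenvector deviations and fluctuations. {\em Biometrika}, 106:243--250.
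\bibitem[Craig, 1994]{craig} Craig, M.~D. (1994). Minimum-volume transforms for remotely sensed data. {\em IEEE Trans. Geosci. Remote Sens.}, 32:542--552.
\bibitem[Goldenshluger and Tsybakov, 2004]{goldenshluger} Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. {\em Statist. Probab. Lett.}, 68:39--49.
\bibitem[Gusakova et~al., 2022]{gusakova} Gusakova, A., Kabluchko, Z., and Th\"ale, C. (2022). The $\beta$-Delaunay tessellation II: the Gaussian limit tessellation. {\em Electron. J. Probab.}, 27.
\bibitem[Haussler and Welzl, 1987]{haussler} Haussler, D. and Welzl, E. (1987). $\epsilon$-nets and simplex range queries. {\em Discrete Comput. Geom.}, 2:127--151.
\bibitem[Henze and Klatt, 2026]{henze} Henze, N. and Klatt, M. (2026). Extreme-value asymptotics for smallest enclosing balls of spherically symmetric samples. {\em arXiv:2611.09726}.
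\bibitem[Klee, 1986]{klee} Klee, V. (1986). Facet-centroids and volume minimization. {\em Studia Sci. Math. Hungar.}, 21:143--147.
\bibitem[Knight, 2001]{knight} Knight, K. (2001). Limiting distributions of linear programming estimators. {\em Extremes}, 4:87--103.
\bibitem[Last and Penrose, 2017]{last} Last, G. and Penrose, M. (2017). {\em Lectures on the Poisson Process}. Cambridge University Press.
\bibitem[Lei and Rinaldo, 2015]{lei} Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. {\em Ann. Statist.}, 43:215--237.
\bibitem[Li et~al., 2026]{li} Li, J., Guo, Y., and Zeng, Z. (2026). Scalable minimum-volume simplex estimation with non-asymptotic analysis. {\em arXiv:2609.25576}.
\bibitem[Lin et~al., 2015]{lin} Lin, C.-H., Ma, W.-K., Li, W.-C., Chi, C.-Y., and Ambikapathi, A. (2015). Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: the no-pure-pixel case. {\em IEEE Trans. Geosci. Remote Sens.}, 53:5530--5546.
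\bibitem[Mao et~al., 2021]{mao} Mao, X., Sarkar, P., and Chakrabarti, D. (2021). Estimating mixed memberships with sharp eigenvector deviations. {\em J. Amer. Statist. Assoc.}, 116:1928--1940.
\bibitem[Najafi et~al., 2021]{najafi} Najafi, A., Ilchi, S., Saberi, A.~H., Motahari, S.~A., Khalaj, B.~H., and Rabiee, H.~R. (2021). On statistical learning of simplices: unmixing problem revisited. {\em Ann. Statist.}, 49:1626--1655.
\bibitem[Noskov and Panov, 2023]{noskov} Noskov, F. and Panov, M. (2023). Optimal noise reduction in dense mixed-membership stochastic block models under diverging spiked eigenvalues condition. {\em arXiv:2307.14530}.
\bibitem[Rubin-Delanchy et~al., 2022]{grdpg} Rubin-Delanchy, P., Cape, J., Tang, M., and Priebe, C.~E. (2022). A statistical interpretation of spectral embedding: the generalised random dot product graph. {\em J. R. Stat. Soc. B}, 84:1446--1473.
\bibitem[Rubin-Delanchy et~al., 2017]{rpt} Rubin-Delanchy, P., Priebe, C.~E., and Tang, M. (2017). Consistency of adjacency spectral embedding for the mixed membership stochastic blockmodel. {\em arXiv:1705.04518}.
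\bibitem[Xie, 2021]{xie} Xie, F. (2021). Entrywise limit theorems of eigenvectors for signal-plus-noise matrix models with weak signals. {\em arXiv:2106.09840}.
\bibitem[Zaitsev, 1987]{zaitsev} Zaitsev, A.~Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S.~N. Bernstein's inequality conditions. {\em Probab. Theory Related Fields}, 74:535--566.
\end{thebibliography}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
All bounds hold with high probability. Let $X$ have rows $X_i^T$, let $N=A-XX^T$ and $\Delta=\E(X_1X_1^T)$, and write $\|\cdot\|_{2\to\infty}$ for the largest row norm. We have $\|N\|=O(n^{1/2})$ \citep[Theorem 5.2]{lei}. Hoeffding's inequality gives $X^TX/n=\Delta+O(\eps)$ and
\[\|NX\|_{2\to\infty}=O(n\eps),\qquad\|X^TNX\|=O(n\log^{1/2}n),\qquad\|N^2X\|_{2\to\infty}=O(n\log n).\]
For the last bound, row $i$ of $N^2X$ is $\sum_{l\ne i}N_{il}\sum_{r\ne i}N_{lr}X_r+O(n)$. Given $X$, the inner sums are $O(n\eps)$ and independent of row $i$ of $N$, so the inequality can be applied a second time.

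\emph{Expansion.} By Weyl's inequality the selected eigenvalues are positive and of order $n$. Put $\Lambda=\hat X^T\hat X$ and $M=X^T\hat X\Lambda^{-1}=O(1)$. The equation $A\hat X=\hat X\Lambda$ reads
\begin{equation}\label{eq:eigen}
\hat X=XM+N\hat X\Lambda^{-1}.
\end{equation}
Thus $\|\hat X-XM\|=O(1)$, and both $X^TN\hat X$ and $\hat X^TN\hat X$ are $O(n\log^{1/2}n)$. Multiplying \eqref{eq:eigen} by $\hat X^T$ and by $X^T$ gives
\[\Lambda=\Lambda M^TM+O(\log^{1/2}n),\qquad M\Lambda=X^TXM+O(\log^{1/2}n).\]
Hence $M=W+O(\eps^2)$ for an orthogonal $W$, and $M\Lambda^{-1}=(n\Delta)^{-1}W+O(\eps/n)$. Iterating \eqref{eq:eigen},
\[\hat X=XM+NXM\Lambda^{-1}+N^2XM\Lambda^{-2}+N^3\hat X\Lambda^{-3},\]
and the last two terms have rows of norm $O(\eps^2)$. So, uniformly in $i$,
\[W\hat X_i=X_i+\xi_i+O(\eps^2),\qquad\xi_i=(n\Delta)^{-1}\sum_lN_{il}X_l=O(\eps).\]

\emph{Projection.} The bound on $X^TNX$ gives $n^{-1}\sum_i\xi_iX_i^T=O(\eps^2)$. Since $X_i^TV^{-1}\one=1$, also $n^{-1}\sum_i\xi_i=O(\eps^2)$. The sample mean and covariance of the $W\hat X_i$ are therefore within $O(\eps^2)$ of those of the $X_i$. The $X_i$ lie exactly in the true hyperplane, and their sample covariance has $k-1$ eigenvalues bounded away from zero. By the Davis--Kahan theorem, the projections onto the principal and true hyperplanes differ by $O(\eps^2)$ on bounded sets. This proves the statement about $\hat B$, and shows that taking coordinates is an affine bijection on the principal hyperplane.

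The true hyperplane has normal $V^{-1}\one$. If $Q$ projects orthogonally to that normal, direct calculation gives $V^{-T}Q\Delta^{-1}V^T=K$. Consequently
\begin{equation}\label{eq:linear}
Y_i=\pi_i+n^{-1}K\sum_lN_{il}\pi_l+O(\eps^2)=\pi_i+O(\eps).
\end{equation}

\emph{Coupling.} The set $\mathcal I=\{i:\min_a\pi_{ia}\le n^{-1/4}\}$ has at most $n^{1-\eta}$ elements. By Hoeffding's inequality, deleting the terms $l\in\mathcal I$ changes \eqref{eq:linear} by $O(n^{-\eta/2}\eps)$. For $i\in\mathcal I$ the remaining sums use disjoint sets of edges, so they are independent given the memberships. Their covariances are $n^{-1}\{\Psi(\pi_i)+O(\eps+n^{-\eta})\}$, because the coefficients involved are empirical moments of $\pi$.

We use the theorem of \citet{zaitsev}, in the form given by Strassen's coupling theorem. It states that a sum of independent centred vectors in $\R^k$, each of norm at most $b$, can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most $C_k\exp\{-x/(C_kb)\}$. Apply it conditionally on the memberships, independently for each $i\in\mathcal I$, with $b=O(1/n)$ and $x=C\log(n)/n$. Write each Gaussian vector as the square root of its covariance times $G_i$, and draw fresh $G_i$ for $i\notin\mathcal I$. The $G_i$ are conditionally i.i.d.\ standard Gaussian, hence independent of the memberships. The inequality $\|P^{1/2}-P'^{1/2}\|\le\|P-P'\|^{1/2}$ for non-negative definite matrices completes the proof, after reducing $\eta$.
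\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outline}]
Let $\zeta_i=-\{\Psi(\pi_i)^{1/2}G_i\}_J/\log^{1/2}n$. Given $\pi_i$, it is centred Gaussian with covariance $\Psi_J(\pi_i)/\log n$. Uniformly over $i\in\mathcal I$,
\[-Y_{iJ}/\eps=\zeta_i-\pi_{iJ}/\eps+o(1).\]

For (a), take $x\in F_J$ and $y^T\Psi_J(x)^{-1}y<r<2-\alpha_J$. Consider the event that $(\pi_i,\zeta_i)$ lies in a small fixed neighbourhood of $(x,y)$ and $\pi_{ij}\le n^{-1/2}$ for all $j\in J$. Its probability is at least $cn^{-\alpha_J/2-r/2}$, which is much larger than $1/n$. By independence it occurs for some $i$ with high probability. Apply this to a finite net of such points $(x,y)$.

For (b), the nodes concerned have $\pi_{ij}\le C\eps$ for all $j\in J$, an event of probability $n^{-\alpha_J/2+o(1)}$. Given $\pi_i$, the chance that $\zeta_i^T\Psi_J(\pi_i)^{-1}\zeta_i>r$ is $n^{-r/2+o(1)}$. For any $r>(2-\alpha_J)_+$, a union bound shows that with high probability no node satisfies both. The claim follows from $\pi_{iJ}\ge0$ and the continuity of $\Psi_J$.
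\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: a linear programme for each facet.} For small $\eta$, with high probability every $e_a$ has some $\pi_i$ within distance $n^{-\eta}$. Then $\conv\{Y_i\}$ contains a concentric copy $\cS_-$ of $\cS$ scaled by $1-Cn^{-\eta}$, and lies in a copy scaled by $1+C\eps$. So $\vol(\hat\cS_k\setminus\cS_-)=O(n^{-\eta})$. A point at distance $x$ beyond a facet of $\cS_-$ spans, with that facet, a cone of volume at least $cx$ outside $\cS_-$. Hence all coordinates on $\hat\cS_k$ are at least $-Cn^{-\eta}$. The vertex maximising the $a$th coordinate therefore satisfies $\hat v_a=e_a+O(n^{-\eta})$.

Fix $j$ and drop it from $\alpha_j,\bar e_j,\tau_j,t_j,R_j$. Use the affine coordinates
\begin{equation}\label{eq:coords}
\omega(x)=x+x_j(\bar e-e_j),\qquad y(x)=-x_j.
\end{equation}
The fitted facet lies on the graph $y=\hat h(\omega)$ of an affine function above all the data, and $H_{aj}=\hat h\{e_a+O(n^{-\eta})\}$. \citet{klee} shows that every facet centroid of a minimum volume simplex containing a convex body belongs to that body. Here the body is $\conv\{Y_i\}$. It follows that $\hat h$ is lowest at $\hat\omega$ among all affine functions above the data, where $\hat\omega=\bar e+O(n^{-\eta})$ is the $\omega$-coordinate of the fitted facet's centroid.

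\emph{Step 2: Poisson limits.} Write $\pi_i=(1-s_i)\omega_i^\circ+s_ie_j$ with $\omega_i^\circ\in F_j$, and let $s^*=n^{-1/\{2\max(\alpha,2)\}}$. Uniformly on $s\le s^*$, the density of $(\omega_i^\circ,s_i)$ is
\[\{1+o(1)\}f(\omega)s^{\alpha-1},\qquad f(\omega)=g(\omega)\prod_{a\ne j}\omega_a^{\alpha_a-1}.\]
The variable $Z_i=-\{\Psi(\pi_i)^{1/2}G_i\}_j/\tau(\pi_i)$ is standard normal and independent of $\pi_i$. To each node with $s_i\le s^*$ attach the \emph{ideal point}
\[\big(\omega_i^\circ,\ -s_i+1\{\alpha\le2\}\,n^{-1/2}\tau(\omega_i^\circ)Z_i\big).\]
By Lemma~\ref{lem:gauss}, it differs from $(\omega(Y_i),y(Y_i))$ by $O(s^*)$ in the first component. In the second it differs by $O(n^{-1/2-\eta})$ if $\alpha\le2$, and by $O(\eps)$ if $\alpha>2$.

We now rescale by an affine map. If $\alpha\ge2$, put $u=\omega-\bar e$ and $z=n^{1/\alpha}y$. If $\alpha<2$, write $\bar\Phi=1-\Phi$ and define $b>0$ by $n^{1-\alpha/2}b^{-q-\alpha}\bar\Phi(b)=1$. By Mills' ratio, $b=\{(2-\alpha)\log n\}^{1/2}+o(1)$. With $\tau_0=\tau(\bar e)$, put
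\[u=bR^{1/2}(\omega-\bar e)/\tau_0,\qquad z=b\{n^{1/2}y-b\,t(\omega)\}/\tau_0.\]
In every case, the rescaled data and ideal points differ by $o(1)$ uniformly. Nodes with $s_i>s^*$ have $y\le-s^*/2$, so for each fixed $M$ they eventually lie outside
\[U_M=\{(u,z):z>-M(1+\|u\|)\}.\]

If $\alpha\ge2$, substitute $s=n^{-1/\alpha}w$. By dominated convergence, the mean number of ideal points in $d\omega\times(z,\infty)$ tends to
\[f(\omega)\,d\omega\int_0^\infty w^{\alpha-1}\,\Prob[1\{\alpha=2\}\tau(\omega)Z-z>w]\,dw.\]
This is the measure in (ii), and it is finite on $U_M$.

If $\alpha<2$, substitute $s=\tau_0w/(bn^{1/2})$. By the choice of $b$, the mean number in $du\times(z,\infty)$ is, up to a constant factor and a factor $1+o(1)$,
\[f(\omega)\,du\int w^{\alpha-1}\frac{\bar\Phi(b+r/b)}{\bar\Phi(b)}\,dw,\qquad r=b^2\Big\{\frac{t(\omega)}{\tau(\omega)}-1\Big\}+\frac{\tau_0}{\tau(\omega)}(z+w),\]
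where the range of $w$ increases to $(0,\infty)$. For fixed $(u,z,w)$, Taylor's theorem gives $r\to\|u\|^2/2+z+w$, and the ratio of tails tends to $\exp(-\|u\|^2/2-z-w)$.

To dominate the integrand, note that strong concavity gives $t/\tau-1\ge c\|\omega-\bar e\|^2$ on $F_j$. So $r\ge c\|u\|^2+cw-CM(1+\|u\|)$ on the closure of $U_M$. Also $\bar\Phi$ is log-concave and $b\le\phi(b)/\bar\Phi(b)\le2b$ for $b\ge1$. The ratio of tails is thus at most
\[\max(e^{-r},e^{-2r})\le C_M\,e^{-c(\|u\|^2+w)}.\]
The function $f$ is bounded on a neighbourhood of $\bar e$. It is integrable, so the rest of $F_j$ contributes $O(b^qe^{-cb^2})\to0$. Hence the mean measures, restricted to $U_M$, converge weakly to the finite measure
\begin{equation}\label{eq:intensity}
\nu\,\phi_q(u)e^{-z}\,du\,dz,
\end{equation}
where $\nu>0$ is a constant and $\phi_q$ is the standard Gaussian density on $\R^q$.

A node that contributes to $U_M$ for two different facets has $\omega_i^\circ$ within $o(1)$ of the boundary of $F_j$. By the bounds above, the expected number of such nodes tends to zero. The pairs $(\pi_i,G_i)$ are i.i.d., so the ideal points in $U_M$ for the $k$ facets converge jointly, as finite point processes, to independent Poisson processes. This holds for every $M$, and the limits have no points on the boundary of $U_M$. The data therefore have the same limits.

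\emph{Step 3: convergence of the programme.} Each limit process has finitely many points in every $U_M$, so a large constant lies above it. Almost surely the $u$-coordinates of some $q+1$ of its points surround the origin. The affine functions above the process whose value at $0$ is at most a given constant thus form a compact set, and minimising that value is a finite linear programme. Let $\ell$ be a solution. By duality, $0$ is in the convex hull of the $u$-coordinates of the points on its graph. The intensity is absolutely continuous, so almost surely there are exactly $q+1$ such points and $0$ is interior to their simplex. Any other feasible function is at least as high at these points and higher at one of them, so $\ell$ is unique.

Choose $M$ so that $\ell(u)\ge-M(1+\|u\|)/2$ for all $u$, except on an event of arbitrarily small probability. By Skorokhod's theorem, realise the convergence on $U_M$ almost surely. The affine function through the corresponding $q+1$ data points then tends to $\ell$. Eventually it lies above the other data in $U_M$, by convergence, and above those outside, because its graph lies in $U_M$. The rescaled $\hat\omega$ tends to $0$, so it is eventually interior to the simplex of those $q+1$ points. This function is then the unique solution of the programme in Step 1. Thus the rescaled $\hat h$ converges in distribution to $\ell$, jointly over facets, which proves (ii).

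If $\alpha<2$, write the rescaled $\hat h$ as $\gamma_n+\beta_n^Tu$. Undoing the scaling,
\[n^{1/2}\hat h(\omega)=b\,t(\omega)+\tau_0\gamma_n/b+\beta_n^TR^{1/2}(\omega-\bar e).\]
The middle term vanishes in probability. So (i) follows once the slope of $\ell$ is identified.

\emph{Step 4: the slope.} Under \eqref{eq:intensity}, the mass above $\gamma+\beta^Tu$ is $\mu=\nu\exp(-\gamma+\|\beta\|^2/2)$. The solution is spanned by the only set of $q+1$ points $(u_i,z_i)$ that surrounds the origin and has no point above its hyperplane. Apply the multivariate Mecke equation \citep[Theorem 4.4]{last}. Then change variables from $(z_0,\ldots,z_q)$ to $(\gamma,\beta)$, with Jacobian $q!\vol(\conv\{u_i\})$. The density of $(\gamma,\beta)$ is
\[\frac{e^{-\mu}}{(q+1)!}\int q!\vol(\conv\{u_i\})\,1[0\in\conv\{u_i\}]\prod_{i=0}^q\nu\phi_q(u_i)e^{-\gamma-\beta^Tu_i}\,du_i.\]
Each factor in the product equals $\mu\phi_q(u_i+\beta)$, so this is
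\[(q+1)^{-1}\mu^{q+1}e^{-\mu}\,\E[\vol(\mathcal G)1\{\beta\in\mathcal G\}].\]
Integrating out $\gamma$, with $|d\gamma|=d\mu/\mu$, gives the density in Definition~\ref{def:tilt}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Theorem~\ref{thm:main} gives $H=O_{\Prob}(r_n)$, and the upper bound follows from \eqref{eq:B}. Next,
\[\vol(\hat\cS_k)/\vol(\cS)=\det\{I+L(H)\}=1+\sum_j\sum_{a\ne j}H_{aj}+O_{\Prob}(r_n^2).\]
Divided by $(k-1)r_n$, the double sum converges in distribution, in the three cases respectively, to
\[\sum_{j:\alpha_j=\alpha_{\max}}\ell_j(\bar e_j),\qquad\sum_j\ell_j(\bar e_j),\qquad\sum_j(2-\alpha_j)^{1/2}\tau_j(\bar e_j).\]
The first is negative, since each term is a convex combination of negative heights. The second has no atoms: its terms are independent, and almost surely no $q+1$ Poisson points span a hyperplane through a prescribed point. The third is positive. Finally,
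\[\det\hat B=\det(B)\det\{I+L(H)\}^2+O_{\Prob}(\eps^2).\]
The determinant is locally Lipschitz and does not depend on the labelling, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corrected}]
We have $H=O_{\Prob}(\eps)$ and $Y_i=\{I+L(H)\}^T\hat\pi_i$, so $\max_i\|\hat\pi_i-\pi_i\|=O_{\Prob}(\eps)$. The number $t_j(e_a)$ is a smooth function of $B$ and the moments of $\pi$ up to order four. Hence $\hat t_j(e_a)=t_j(e_a)+O_{\Prob}(\eps)$.

With high probability, $n_j$ lies between the numbers of nodes with $\pi_{ij}\le n^{-1/3}/2$ and with $\pi_{ij}\le2n^{-1/3}$. Both are binomial with mean of order $n^{1-\alpha_j/3}\to\infty$. So $\log(n_j^3/n)=(2-\alpha_j)\log n+O_{\Prob}(1)$, and
\[n^{1/2}\check H_{aj}=\{(2-\alpha_j)\log n\}^{1/2}t_j(e_a)+o_{\Prob}(1).\]
By Theorem~\ref{thm:main}, $n^{1/2}(H-\check H)\to H^*$. By \eqref{eq:B},
\[\check B-B=L(H-\check H)B+BL(H-\check H)^T+O_{\Prob}(\eps^2).\qedhere\]
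\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phantom}]
Boxes with sides parallel to the axes form a Vapnik--Chervonenkis class. So, with high probability, every such box of probability at least $C\log(n)/n$ contains some $\pi_i$ \citep{haussler}. Intersect this event with those of Lemmas~\ref{lem:gauss} and~\ref{lem:outline}, letting $\delta$ in the latter tend to zero slowly. We argue along an arbitrary sequence of outcomes in these events, so the rest of the proof is deterministic.

\emph{Step 1: volume near $\cS$.} Let $P=\conv(p_1,\ldots,p_m)$ depend on $n$, with $p_a\to z_a\in\cS$ and $-p_{aj}/\eps\to y_{aj}\in[-\infty,\infty)$. Define $h_j$ as in Definition~\ref{def:frame}, with $0\cdot(-\infty)=0$. Taking a convergent subsequence of the weights that represent $x_n$ shows that
\begin{equation}\label{eq:star}
x_n\in P,\quad x_n\to x\in F_J,\quad -x_{nJ}/\eps\to y\quad\Longrightarrow\quad\text{\eqref{eq:cover} holds for some }\lambda.
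\end{equation}
We claim that, if each $h_j$ is positive on $F_j$, then
\begin{equation}\label{eq:volume}
\frac{\vol(P\setminus\cS)}{\eps\vol(\cS)}\rightarrow(k-1)\sum_j(\text{average of }h_j\text{ on }F_j).
\end{equation}
In the coordinates \eqref{eq:coords}, let $\eps f_n(\omega)$ be the greatest height of $P$ over an interior point $\omega$ of $F_j$. By \eqref{eq:star}, $\limsup f_n(\omega)\le h_j(\omega)$. Conversely, the maximising weights for any $x\in F_j$ give points of $P$ tending to $x$ with heights $\eps\{h_j(x)+o(1)\}$. Let $x$ run over the vertices of a small simplex around $\omega$. Convexity of $P$ and continuity of $h_j$ at $\omega$ then give $f_n(\omega)\to h_j(\omega)$.

The $z_a$ include all vertices of $\cS$, so $P$ eventually contains any interior point of $\cS$. It therefore contains the whole fibre over $\omega$ from height $0$ to $\eps f_n(\omega)$. All coordinates on $P$ are at least $-C\eps$, so the part of $P\setminus\cS$ with two coordinates below $\delta$ has volume $O(\delta\eps)$. Bounded convergence, followed by $\delta\to0$, gives \eqref{eq:volume}. The factor $k-1$ is $\vol(F_j)/\vol(\cS)$.

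\emph{Step 2: two particular frames.} Put $b_j=(2-\alpha_j)^{1/2}$. Every frame has $h_j\ge b_j\tau_j$, and every $(x,y)\in\cE_J$ has $y_j\le b_j\tau_j(x)$ for $j\in J$. A frame whose positions are all vertices of $\cS$ has affine roofs, so it costs at least $\sum_jb_j\tau_j(\bar e_j)$. The roofs $b_jt_j$ attain this value, which is therefore $\kappa_k$.

Now let $\psi$ be the convex function on $F_1$ that is $0$ at $\bar e_1$, is $1$ on the boundary, and is linear along rays from $\bar e_1$. By strong concavity, for every $s>0$,
\[\tau_1\le t_1-c\psi^2\le t_1-c(2s\psi-s^2).\]
The right side, multiplied by $b_1$, is a roof with the one extra position $\bar e_1$. It is affine on the proper faces of $F_1$, so together with the other tangent roofs it defines a frame. For small $s$ its average is below $b_1t_1(\bar e_1)$. Hence $\kappa_m<\kappa_k$ for $m>k$.

\emph{Step 3: upper bound.} Take any $m$-frame and $\delta>0$. Add $\delta$ to $y_{aj}$ where $z_{aj}=0$, and set the other heights, which play no role, to zero. Let $P$ be the convex hull of the points
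\[p_a=(1+\eps\one^Ty_a)z_a-\eps y_a.\]
Choose one $p_a$ for each vertex of $\cS$. These are the rows of a matrix with unit row sums and non-positive off-diagonal entries. Such a matrix has a stochastic inverse, so $\cS\subset P$.

We show that $P$ also contains any data point $Y\notin\cS$. Let $J=\{j:Y_j\le0\}$ and $x=Y_+/\one^TY_+\in F_J$. By Lemma~\ref{lem:outline}(b) and continuity of $\Psi_J$, for large $n$ there is $(x,y)\in\cE_J$ with $-Y_j/\eps\le y_j+\delta/2$ for $j\in J$. Take $\lambda$ from \eqref{eq:cover} for the original frame, and put $Y'=\sum_a\lambda_ap_a$. Then
\[Y'_j\le Y_j-\delta\eps/2\quad(j\in J),\qquad Y'_j\le(1+C\eps)x_j\le(1+C\eps)Y_j\quad(j\notin J).\]
Let $\theta=(1+C\eps)^{-1}$. Since $Y_J=O(\eps)$, the vector $Y-\theta Y'$ is non-negative for large $n$. Its coordinates sum to $1-\theta$, so $Y\in\theta Y'+(1-\theta)\cS\subset P$. By \eqref{eq:volume} and the minimality of $\hat\cS_m$,
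\begin{equation}\label{eq:upper}
\vol(\hat\cS_m)/\vol(\cS)\le1+(k-1)\eps\{\kappa_m+o(1)\}.
\end{equation}

\emph{Step 4: cutting corners saves $o(\eps)$.} The polytope $\hat\cS_m$ has boundedly many facets. So $\cS\setminus\hat\cS_m$ is a union of boundedly many caps $\{x\in\cS:w^Tx<\theta\}$ for which $w^TY_i\ge\theta$ for all $i$. Consider a nonempty cap. After adding a multiple of $\one$ to $w$, scaling and relabelling, we may assume $\min_aw_a=w_1=0$, $\max_aw_a=w_k=1$ and $\theta>0$. Put $s_a=\min(1,\theta/w_a)$. The cap has volume at most $v=\prod_{a>1}s_a$.

Suppose first that $\theta\ge C_1\eps$, with $C_1$ large. On the box $\{x_a\le s_a/(2k),\ a>1\}$ we have $w^Tx\le\theta/2$, so the box contains no $\pi_i$. Its probability is at least $cv^{\alpha_{\max}}$. Hence $v=O(\eps^{2/\alpha_{\max}})=o(\eps)$.

Suppose instead that $\theta<C_1\eps$, and that $v\ge\delta\eps$ along a subsequence for some $\delta>0$. As $s_k=\theta$, we get $\theta\ge\delta\eps$. For $1<a<k$ we get $s_a\ge\delta/C_1$, so $w_a=O(\eps)$. Lemma~\ref{lem:outline}(a) provides data points $Y\to e_1$ with $Y_k<0$. They satisfy $w^TY\le o(\eps)<\theta$, a contradiction. Therefore $\vol(\cS\setminus\hat\cS_m)=o(\eps)$.

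\emph{Step 5: lower bound.} By \eqref{eq:upper} and Step 4, $\vol(\hat\cS_m\setminus\cS)=O(\eps)$. Lemma~\ref{lem:outline}(a) gives data beyond $F_j$ near each of its vertices, and data near $e_j$. So $\hat\cS_m$ eventually contains a fixed $q$-dimensional ball in $F_j$. The cone from a vertex $\hat v_a$ to that ball shows that $\hat v_{aj}\ge-C\eps$. Every subsequence thus has a further subsequence along which Step 1 applies to $P=\hat\cS_m$.

By Lemma~\ref{lem:outline}(a) and \eqref{eq:star}, the limits $(z_a,y_a)$ satisfy \eqref{eq:cover} whenever $\alpha_J<2$. In particular $h_j\ge b_j\tau_j>0$. Replace $y_{aj}$ by $h_j(z_a)$ if $z_a\in F_j$, and by zero otherwise. This lowers no height and, by concavity, changes no roof. The heights are now non-negative, so \eqref{eq:cover} also holds when $\alpha_J\ge2$, and we have a frame. By \eqref{eq:volume} and Step 4, $\eps^{-1}\{\vol(\hat\cS_m)/\vol(\cS)-1\}$ tends to $k-1$ times its cost. By \eqref{eq:upper}, that cost is $\kappa_m$.

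Thus every limit point of $(\hat v_1,\ldots,\hat v_m)$ is the position list of an optimal frame, and the volume converges as stated. Let $m>k$. If no $\delta$ as in the theorem existed, some sequence of outcomes would have a limit point consisting only of vertices of $\cS$. By Step 2 such a frame is not optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
A roof over a side is concave and piecewise affine, and its breakpoints are positions interior to that side. Conversely, take any three such functions $h_j\ge b_j\tau_j$ with at most $m-3$ breakpoints in total. They come from a frame, with heights $h_j(z_a)$ at the vertices and breakpoints, because the faces with $|J|=2$ are single vertices. It remains to minimise, on one side, the integral of a concave function with at most $r+1$ affine pieces lying above the arc $\sigma(u)=(1-u^2)^{1/2}$ on $[u_0,u_1]$.

Each piece, extended to the interval, lies above the arc. Lowering it until it touches shows that it lies above the tangent at some point of $[u_0,u_1]$. We may therefore minimise over minima of $r+1$ such tangents, and a minimiser exists by compactness. A tangent at a new point strictly lowers the integral. So the optimal points of tangency are distinct, and the minimum strictly decreases with $r$. In particular, an optimal frame uses all $m-3$ spare positions as breakpoints.

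The derivative of the integral with respect to a point of tangency $p$ is $\sigma''(p)\int(u-p)\,du$, taken over the corresponding piece. Its sign rules out $p=u_0$ and $p=u_1$. The derivative must then vanish, so every piece touches the circle at its midpoint. The two tangent segments from a point to a circle have equal length. Hence all pieces have a common length, $2\tan\gamma$ say, and their endpoints are
\[\sec\gamma\,\big(\sin(\vartheta+2i\gamma),\ \cos(\vartheta+2i\gamma)\big),\qquad i=0,\ldots,r+1,\]
for some $\vartheta$. These lie in the upper half-plane, and the first and last have abscissae $u_0$ and $u_1$. This gives $\vartheta=\arcsin(u_0\cos\gamma)$ and \eqref{eq:gamma}. The left side of \eqref{eq:gamma} decreases from a positive value to zero on $[0,\pi/2]$, so the root is unique, and so is the optimal roof.

The area under the roof is that of $r+1$ triangles with apex at the origin, each of area $\tan\gamma$, plus two signed right triangles at the ends. This gives $\kappa^{(j)}(r)$. The statement about $\hat B$ follows from Theorem~\ref{thm:phantom} and Lemma~\ref{lem:gauss}.
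\end{proof}

\end{document}
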